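# KY FAN'S MAJORIZATION HAS BOUNDED DEPTH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A transfer replaces two entries of a vector by two numbers between them with the same sum, and a round performs any number of disjoint transfers at once. We prove that, for Hermitian matrices $A$ and $B$ of any order, 64 rounds turn the sum of their ordered spectra into the spectrum of $A+B$. The same holds for compact self-adjoint operators if zero eigenvalues are ignored. As a consequence, a function of the nonzero eigenvalues of a compact self-adjoint operator, with values in $(-\infty,+\infty]$, is convex as soon as it is convex on block diagonal operators with $2\times2$ blocks. No semicontinuity is assumed. Convexity on diagonal operators is not enough.

## 1. INTRODUCTION

A unitarily invariant function of a Hermitian matrix is convex if its restriction to the diagonal matrices is convex [3]. Borwein, Read, Lewis and Zhu extended this to compact operators [2, Corollary 4.2]; see also [1]. Their proof uses conjugation, so their functions are lower semicontinuous. That hypothesis cannot simply be deleted (Example 8.2). Which operators, then, must we inspect to decide whether an *arbitrary* spectral function is convex? For functions of the nonzero eigenvalues, we show that block diagonal operators with $2\times2$ blocks suffice.

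The reason is a theorem about matrices. Fan [5] proved that $\lambda(A+B)$ is majorized by $\lambda(A)+\lambda(B)$. A majorization in $\mathbf R^n$ can be carried out by $n-1$ transfers between pairs of entries [7]. Even when disjoint transfers are made simultaneously, a general majorization can need $\log_2n$ rounds (Example 8.1). Our main result is that Fan's majorization never needs more than 64. We have not optimized this number, and we know of no earlier bound independent of $n$.

The closest work is that of Kalton and Sukochev [8], who extended von Neumann's theorem to all symmetric norms. They strengthened Fan's relation for singular values to a *uniform* majorization. This places $(1-\epsilon)s(A+B)$, for each $\epsilon>0$, in the convex hull of the sequences whose decreasing rearrangements are dominated by $s(A)+s(B)$. Our relation involves no $\epsilon$, no domination and no convex hull, so it applies to functions with no regularity at all. It also explains by one mechanism the self-adjoint case of their triangle inequality and the additivity of traces on arbitrary ideals [4] (Example 8.3).

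We use the solution of Horn's problem by Klyachko [10] and Knutson and Tao [11], and we borrow three ideas. The pictures of Section 3 are a real-valued variant of Zelevinsky's [14]. Their reduction to forests is modelled on the acyclic honeycombs of [11]. The construction in Lemma 5.2 is the Zelevinsky involution [13], in the commuting-pair form of [12]; see [9] for the related exchange of tensor factors. We prove what we need of all three.

Section 2 treats interlacing vectors, and Section 3 uses them to realize every picture in nine rounds. Section 4 handles commuting matrices. In Section 5 we split a Littlewood–Richardson tableau into two pictures. The main theorems are in Sections 6 and 7, and Section 8 contains examples.

We first fix some notation. For a Hermitian matrix $A$, the vector $\lambda(A)$ lists its eigenvalues in decreasing order. The symbol $\oplus$ denotes concatenation. For compact intervals, $I\le J$ means $\max I\le\min J$.

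**Definition 1.1.** A *transfer* replaces two entries $\xi\ge\eta$ by two numbers in $[\eta,\xi]$ with the same sum. A *round* applies transfers to a family of disjoint pairs of positions and fixes all other entries. For $x,x'\in\mathbf R^n$ we write $x\to_kx'$ if $k$ rounds turn $x$ into a permutation of $x'$.

The relation $\to_k$ is closed. It is preserved by concatenation and by applying one affine map of $\mathbf R$ to all entries.

A *flow* is a finite directed multigraph with a starting value $p_v$ at each vertex and an amount $\tau_e\ge0$ on each edge. Write $\mathrm{out}(v)$ and $\mathrm{in}(v)$ for the total amounts leaving and entering $v$. The *final value* at $v$ is $p_v-\mathrm{out}(v)+\mathrm{in}(v)$. An edge $e$ from $a$ to $b$ is *safe* if
$$p_a-\mathrm{out}(a)+\tau_e\ \ge\ p_b+\mathrm{in}(b).$$

**Lemma 1.2.** *If a flow is bipartite, has degrees at most $d$, and has only safe edges, then $d$ rounds turn its starting values into its final values.*

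**Proof** By König's theorem the edges split into $d$ matchings, which we execute in turn. Just before $e$ is executed, the value at $a$ is at least $p_a-\mathrm{out}(a)+\tau_e$, and the value at $b$ is at most $p_b+\mathrm{in}(b)-\tau_e$. These differ by at least $\tau_e$, so executing $e$ is a transfer. ♣

## 2. INTERLACING VECTORS

**Lemma 2.1. (Interlacing)** *Let $p_1\le q_1\le p_2\le\dots\le p_m\le q_m$ and $X=\sum_k(q_k-p_k)$. Then*
$$(p_1,\dots,p_m)\to_4(q_1,\dots,q_{m-1},\,q_m-X).$$

**Proof** Put $r=q_m-X$. We construct by induction a safe flow on a forest, with degrees at most 4, that has the required starting and final values. It will have a *special* vertex, ending at $r$, with degree at most 3 and no incoming edge. Negating values and reversing edges gives a mirror statement, which we also use inductively. The case $m=1$ needs no edges.

Let $m\ge2$. Since
$$r=p_m-\sum_{k<m}(q_k-p_k)=p_1+\sum_{k<m}(p_{k+1}-q_k),$$
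there is $j<m$ with $p_j\le r\le p_{j+1}$. The *lower* vertices $k\le j$ are to rise to $t_k=q_k$. The *upper* vertices are to fall: $j+1$ to $t_{j+1}=r$, and $k>j+1$ to $t_k=q_{k-1}$.

Lay out the rises of $j,j-1,\dots,1$ as consecutive segments of a half-line. Do the same with the falls of $j+1,\dots,m$, which have the same total. When the segments of an upper and a lower vertex overlap in positive length, draw an edge from the upper to the lower with that amount. This gives a forest.

If a vertex has at least three neighbours, all but the first and last have degree one. Call these its *block*. Neither $j$ nor $j+1$ lies in a block.

Let $D$ be the block of an upper vertex $a$. Replace the edges from $a$ to $D$ by the inductive flow for the intervals $[p_k,q_k]$, $k\in D$. Add one edge from $a$ to the special vertex $s$ of that flow, with amount $\sum_{k\in D}(q_k-p_k)$. The vertices of $D$ then end at the numbers $q_k$, $k\in D$, in some order. Treat blocks of lower vertices by the mirror statement.

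The result is a forest. Vertices outside blocks have degree at most 3, and all others have degree at most 4. We take $j+1$ as the special vertex.

Edges within the block $D$ remain safe, since none enters $s$. The edge from $a$ to $s$ is safe because $t_a\ge r\ge p_j\ge p_s$. In the mirror case, the edge from $s$ to a lower vertex $b$ is safe because $p_s\ge p_{j+1}\ge q_b$.

Any remaining edge, from $a$ to $b$ with amount $\tau$, is safe if $t_a+\tau\ge q_b$. If $a>j+1$ or $b<j$, we already have $t_a\ge q_b$. Otherwise $\tau=\min\{p_{j+1}-r,\ q_j-p_j\}\ge q_j-r$. Lemma 1.2 finishes the proof. ♣

## 3. PICTURES

**Definition 3.1.** A *picture* is a finite bipartite multigraph joining *donors* $i$, with starting and final values $a_i\ge a_i'$, to *receivers* $j$, with starting and final values $b_j\le b_j'$. Each edge $e$ carries intervals $I_e$ and $J_e$ of the same length $x_e>0$, subject to three conditions.

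- **(P1)** The $I_e$ at donor $i$ tile $[a_i',a_i]$, and the $J_e$ at receiver $j$ tile $[b_j,b_j']$. At an isolated vertex the starting and final values agree.
- **(P2)** The edges at each vertex can be listed so that $I_{e'}\le I_e$ and $J_e\le J_{e'}$ whenever $e$ precedes $e'$.
- **(P3)** $J_e\le I_e$ for every edge.

Define the *level* of an edge by
$$\gamma_e=\tfrac12(\min I_e+\max J_e)=\tfrac12(\max I_e+\min J_e).$$
If $e'$ immediately follows $e$ at a donor, then $\max I_{e'}=\min I_e$ and $\min J_{e'}\ge\max J_e$. Thus levels are nondecreasing along a donor's list. Similarly, they are nonincreasing along a receiver's list. Applying (P3) to the last edge of each list gives
$$a_i'\ge\gamma_e\ge b_j'\quad\text{for each edge } e \text{ from } i \text{ to } j.\tag{1}$$
Conversely, given (P1), the inequalities $a_i'\ge b_j'$ on all edges imply (P3).

Negating all values and exchanging donors with receivers gives another picture. We use this symmetry freely.

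**Lemma 3.2. (Forests)** *Among pictures with given multisets of starting and final values for donors and for receivers, one with fewest edges is a forest.*

**Proof** Suppose that $e'$ immediately follows $e$ at a donor and that $\max J_e=\min J_{e'}$. Merge them into one edge with intervals $I_e\cup I_{e'}$ and $J_e\cup J_{e'}$. If they have the same receiver, nothing more is needed.

Otherwise let their receivers be $j$ and $j'$. Give $j$ its edges before $e$, then the merged edge, then the edges of $j'$ after $e'$. Give $j'$ its edges before $e'$, then the edges of $j$ after $e$. This exchanges the two final values and preserves (P1). In the new list of $j'$, the first group of $I$-intervals lies above $\min I_e=\max I_{e'}$, and the second lies below it. The other requirements of (P2) and (P3) are inherited. We have saved an edge.

Hence a minimal picture has $\max J_e<\min J_{e'}$ for consecutive edges at each donor. By symmetry, $\max I_{e'}<\min I_e$ for consecutive edges at each receiver.

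If there is a cycle, add $\epsilon$ and $-\epsilon$ alternately to its lengths $x_e$. Keep the lists, and recompute the intervals from (P1). Final values do not change, so (1) ensures (P3). Increase $\epsilon$ until a length vanishes or one of the strict inequalities becomes an equality. We can then delete an edge or merge two, contradicting minimality. ♣

**Theorem 3.3. (Depth of pictures)** *Every picture satisfies $a\oplus b\to_9a'\oplus b'$.*

**Proof** We may assume that the picture is a forest, and we root each tree. At a vertex other than a root, call the edges listed before the parent edge *early*, and those after it *late*. At a root, all edges are late.

A nonempty set consisting of all early edges, or all late edges, at one vertex is a *star*. That vertex is its *centre*, and the other endpoints are its *members*. Each vertex other than a root is a member of exactly one star.

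Replace each star by a single *trunk*, joining its centre to its last member and carrying the total amount of the star. To compensate, we shall change the starting values of the members and redirect parts of their early trunks. The construction for each star depends only on the original picture.

By symmetry, consider a star $e_1,\dots,e_m$, in list order, whose centre is a donor $i$. Number its members $1,\dots,m$, and write
$$J_{e_r}=[\,b_r+o_r,\ b_r+o_r+x_r\,].$$
If $o_r>0$, member $r$ has an early trunk of amount $o_r$, coming from a donor $l_r$.

We proceed through $r=1,\dots,m$, maintaining a family of nonoverlapping *pending* intervals, each owned by a member. After step $r$ they have total length $x_1+\dots+x_r$ and lie below $\max J_{e_r}$. Their left endpoints are the starting values among $b_1,\dots,b_r$ that have not yet been used.

To *close* a group of pending intervals of total length $X$ from a given donor, apply Lemma 2.1 to their left endpoints. Each owner takes the right endpoint of its interval as its new starting value, with one exception. The owner of the highest interval takes that endpoint minus $X$, together with an edge of amount $X$ from the given donor. The group is then no longer pending.

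At step $r$, let $\theta$ be the total pending length above $b_r$. Everything pending lies below $\min J_{e_r}$, so $\theta\le o_r$. Member $r$ keeps the amount $o_r-\theta$ of its early trunk. The rest is used as follows.

1. Close from $l_r$ the group of pending intervals lying wholly above $b_r$, if there are any.
2. If a pending interval $[p,q]$ has $p<b_r<q$, remove it. Give its owner the starting value $b_r$ and an edge of amount $q-b_r$ from $l_r$. If there is no such interval, put $p=b_r$.
3. Make $[p,\ b_r+\theta+x_r]$ pending, with owner $r$.

These operations maintain the stated properties. After step $m$, close all pending intervals from $i$. The highest belongs to $m$, so the resulting edge is exactly the trunk of the star.

Each original starting value has been used once, either unchanged or in one application of Lemma 2.1. Thus four rounds produce the new starting values of all stars simultaneously, up to order.

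Member $r$ is brought to the right endpoint of its interval, namely $b_r+\theta+x_r$. Adding the kept amount $o_r-\theta$ and its late trunk brings it to $b_r'$. Redirecting parts of a trunk does not change the total sent by $l_r$. A root retains its starting value and its trunk. So the new flow has the correct final values.

A vertex meets at most one kept part of its own early trunk, and at most one late trunk of its own. As a member of a star, it meets either at most one redirected edge or, if it is the last member, at most three parts of that star's trunk. All degrees are therefore at most 5.

Edges go from donors to receivers, so an edge is safe if its donor's final value is at least its receiver's. For late trunks this follows from (1). Consider a part of an early trunk going from $l_r$ to $s\le r$, and let $e$ be the original edge from $l_r$ to $r$. Then
$$a'_{l_r}\ge\gamma_e\ge\gamma_{e_r}\ge\gamma_{e_s}\ge b_s'.$$
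Lemma 1.2 supplies the last five rounds. ♣

## 4. COMMUTING MATRICES

Let $N_y(s)$ be the number of entries of $y$ exceeding $s$.

**Lemma 4.1.** *If $c$ is a convex combination of permutations of $y$, and $|N_y-N_c|\le1$ almost everywhere, then $y\to_9c$.*

**Proof** Order both vectors decreasingly. Make $i$ a donor if $y_i>c_i$, and a receiver if $y_i<c_i$. By hypothesis, the intervals between $y_i$ and $c_i$ do not overlap. The function
$$\Delta(s)=\sum_i(y_i-s)_+-\sum_i(c_i-s)_+$$
is nonnegative and has compact support. Its slope is $-1$ on donor intervals, $+1$ on receiver intervals, and zero elsewhere.

Cut the region under its graph horizontally at all heights $\Delta(y_i)$ and $\Delta(c_i)$. Each piece is a trapezoid, possibly a triangle. Its left side lies over a subinterval $J$ of a receiver interval, and its right side over a subinterval $I$ of a donor interval. Take these pieces as edges. The pieces at one vertex lie one above another, so listing them upwards gives (P2). Conditions (P1) and (P3) are clear, and Theorem 3.3 applies. ♣

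**Proposition 4.2. (Permutations)** *For each $y\in\mathbf R^n$ and each permutation $\pi$, we have $y\to_{10}\frac12(y+\pi y)$.*

**Proof** By closedness we may assume that the entries are distinct, and we may treat each cycle of $\pi$ separately. Write a cycle as a list $p_1,\dots,p_m$, with edges between consecutive entries and a closing edge from $p_m$ to $p_1$. We want to reach the midpoints of these edges.

Call an entry a *record* if it is smaller than all earlier entries or smaller than all later entries. The records include $p_1$ and $p_m$, and they first decrease and then increase. The entries in a gap between consecutive records $\xi,\eta$ exceed both $\xi$ and $\eta$.

For each nonempty gap, with end entries $\xi',\eta'$, replace the edges $\xi\xi'$ and $\eta'\eta$ by $\xi\eta$ and $\xi'\eta'$. The two old midpoints arise from the two new ones by a transfer. The gap is now a separate list with a closing edge, and we repeat the construction inside it.

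Each original edge is replaced at most once, and no new edge is replaced. Hence the original midpoints arise in one round from the midpoints of a family of cycles, each consisting of one descending and one ascending run.

In such a cycle, move each entry halfway to its successor. A given level is crossed at most once downwards and at most once upwards. Lemma 4.1 therefore produces these midpoints in nine rounds. ♣

A *pair average* of $w\in\mathbf R^{2n}$ is obtained by dividing its positions into $n$ couples and listing their means.

**Lemma 4.3. (Halving)** *If $w\to_1w'$ and $p'$ is a pair average of $w'$, then $p\to_3p'$ for some pair average $p$ of $w$.*

**Proof** Fix the couples defining $p'$. Each meets at most two transfers. We can therefore divide the transfers into three classes, so that no two in one class meet the same couple. We undo one class at a time.

Undoing a transfer within a couple does not affect its mean. Otherwise, suppose that the transfer changed $\xi\ge\eta$ into $\xi',\eta'$, which lie in different couples. We may put $\xi$ and $\eta$ back in either order. The mean of the couple containing $\xi'$ then changes by $(\xi-\xi')/2\ge0$ or by $(\eta-\xi')/2\le0$, and the other mean changes oppositely.

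Choose the order that does not lower the larger mean. The effect on the two means is the reverse of a transfer. After the three classes are undone, the positions hold a permutation of $w$. ♣

## 5. LITTLEWOOD–RICHARDSON ARRAYS

An *array* is a family $x=(x_{ij})_{1\le i<j\le n}$ of nonnegative integers. For $k\ge1$ put
$$U_i(k)=\sum_{j\ge i+k}x_{ij},\qquad V_j(k)=\sum_{i\le j-k}x_{ij},\qquad u_i=U_i(1),\qquad v_j=V_j(1).$$
For $1\le m<n$ define the nonnegative integers
$$\varepsilon_m(x)=\max_k\{U_m(k)-U_{m+1}(k)\},\qquad \varepsilon_m^*(x)=\max_k\{V_{m+1}(k)-V_m(k)\}.$$
The array is *admissible* for $(a,b)$ if $\varepsilon_m(x)\le a_m-a_{m+1}$ and $\varepsilon_m^*(x)\le b_m-b_{m+1}$ for all $m$.

Call $(a,b,c)$ a *Horn triple* if it equals $(\lambda(A),\lambda(B),\lambda(A+B))$ for some Hermitian $A,B$. We use two results of [10, 11], stated in [6, Theorems 1 and 11]. Horn triples form a rational polyhedral convex cone. A triple of partitions is a Horn triple exactly when its Littlewood–Richardson coefficient is nonzero.

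**Lemma 5.1.** *For a Horn triple of partitions $(a,b,c)$, there is an array admissible for $(a,b)$ with $c=a+b-u+v$.*

**Proof** Take a Littlewood–Richardson tableau of shape $c/b$ and content $a$. Let $x_{ij}$ count the letters $i$ in row $j$. A letter $i$ occurs only in rows $j\ge i$, so row $i$ contains $a_i-u_i$ such letters. This gives the formula for $c$. The lattice word condition gives the bounds on $\varepsilon_m$, and column strictness gives those on $\varepsilon_m^*$. ♣

To an array we attach a graded complex vector space $H=\bigoplus_mH_m$. For each $(i,j)$ it contains $x_{ij}$ *strings* of type $(i,j)$, each with basis $e_i,\dots,e_{j-1}$, where $e_m\in H_m$. Let $F$ send each basis vector to the next in its string, and the last to zero. Let $\mathcal G$ be the space of linear maps $G$ that lower degree by one and commute with $F$.

Take strings of types $(i,j)$ and $(i',j')$, with $i'<i$ and $j'<j$. The *link* from the first to the second sends $e_m$ to $e'_{m-1}$ for $m\le j'$, and kills all other basis vectors. Every link belongs to $\mathcal G$.

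**Lemma 5.2. (Exchange)** *If $x$ is admissible for $(a,b)$, there is an array $\tilde x$, admissible for $(b,a)$, such that $\tilde u-\tilde v=u-v$ and*
$$\tilde u_m\le\dim(H_m\cap\ker G)\quad\text{for all } m \text{ and all } G\in\mathcal G.$$

**Proof** For $G\in\mathcal G$ put
$$s_m(G)=\dim(H_m\cap\ker F\cap\ker G),\qquad t_m(G)=\dim H_m/(FH_{m-1}+GH_{m+1}).$$

List the strings with $j=m+1$, and those with $j=m$, by decreasing length. By the definition of $\varepsilon_m^*$, the $(\varepsilon^*_m(x)+l)$th string of the first list is no longer than the $l$th of the second. Summing the links between these strings gives a $G$ with $s_m(G)\le\varepsilon^*_m(x)$. Transposing the maps and reversing the grading exchanges $s$ with $t$ and $\varepsilon^*$ with $\varepsilon$. So some $G$ has $t_m(G)\le\varepsilon_m(x)$.

Each of $s_m(G)$, $t_m(G)$ and $\dim(H_m\cap\ker G)$ is minimal on a nonempty Zariski open subset of $\mathcal G$. Choose $G$ minimizing all of them. Decompose $H$ into graded Jordan strings for $G$, and let $\tilde x_{ij}$ count those occupying degrees $i,\dots,j-1$. Then $\tilde u_m=\dim(H_m\cap\ker G)$, and
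$$\tilde u_m-\tilde v_m=\dim H_m-\dim H_{m-1}=u_m-v_m.$$

The space $H_m\cap\ker G\cap\operatorname{im}G^{k-1}$ has dimension $\tilde U_m(k)$. The map $F$ sends it into the corresponding space of degree $m+1$, with kernel of dimension at most $s_m(G)$. Hence $\varepsilon_m(\tilde x)\le s_m(G)\le\varepsilon_m^*(x)$. Transposition gives $\varepsilon^*_m(\tilde x)\le t_m(G)\le\varepsilon_m(x)$. ♣

We next attach intervals to an array admissible for $(a,b)$. For integers $i<j$, put
$$\alpha_{ij}=a_i-U_i(j-i)\quad(1\le i\le n),\qquad \beta_{ij}=b_j+V_j(j-i)\quad(1\le j\le n).$$
Admissibility says that, whenever both sides are defined,
$$\alpha_{i+1,j+1}\le\alpha_{ij},\qquad\beta_{i+1,j+1}\le\beta_{ij}.\tag{2}$$
For $1\le i<j\le n$, let
$$I_{ij}=[\alpha_{ij},\alpha_{i,j+1}],\qquad J_{ij}=[\beta_{i-1,j},\beta_{ij}].$$
Both have length $x_{ij}$. Changing one index at a time and using (2), we find that
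$$I_{i'j'}\le I_{ij}\ \text{ and }\ J_{ij}\le J_{i'j'}\quad\text{if } i\le i'<j'\le j \text{ and } (i',j')\ne(i,j).\tag{3}$$
Thus the nondegenerate intervals satisfy (P1) and (P2), with final values $a-u$ and $b+v$. Only (P3) can fail. The next proof repairs this failure.

**Proposition 5.3. (Two pictures)** *Let $x$ be admissible for $(y,y)$, with all entries of $x$ and $y$ even. If $c=y+\frac12(v-u)$ is nonincreasing, then $y\oplus y\to_{18}c\oplus c$.*

**Proof** *Step 1: the first picture.* Define the *time interval*
$$K_{ij}=J_{ij}-I_{ij}=[\,\beta_{ij}-\alpha_{ij}-2x_{ij},\ \beta_{ij}-\alpha_{ij}\,].$$
Its endpoints are even. In the situation of (3), we have $K_{ij}\le K_{i'j'}$. Write $x=x'+x''$, where $2x'_{ij}$ and $2x''_{ij}$ are the lengths of the negative and positive parts of $K_{ij}$. Put $R=y-u'$ and $L=y+v'$.

Keep the top part of $I_{ij}$ and the bottom part of $J_{ij}$, each of length $x'_{ij}$. Time increases along each vertex's list, so these parts tile $[R_i,y_i]$ and $[y_j,L_j]$. They inherit (P2), and they satisfy (P3) because their times are nonpositive. Theorem 3.3 gives
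$$y\oplus y\to_9R\oplus L.\tag{4}$$

*Step 2: $x''$ is admissible for $(R,L)$.* Put $\gamma_{ij}=(\alpha_{ij}+\beta_{ij})/2$. The part of $I_{ij}$ kept in Step 1 is the part above $\gamma_{ij}$. As in Section 3, $\gamma_{ij}$ is nonincreasing in $j$. By (2), $\gamma_{i+1,j+1}\le\gamma_{ij}$.

Suppose that $R_i<s<R_{i+1}$, with $s$ not an integer. Then $s<y_{i+1}\le y_i$, so $s$ lies in the kept part of some $I_{ij}$. Consequently $s>\gamma_{ij}$ and $s>\alpha_{ij}\ge\alpha_{i+1,j+1}$. It follows that $s\in I_{i+1,l}$ for some $l\ge j+1$. But $\gamma_{i+1,l}\le\gamma_{ij}<s$, so $s$ lies in a kept part of that donor. This contradicts $s<R_{i+1}$.

Thus $R$ is nonincreasing. Reversing indices, negating values and exchanging roles shows the same for $L$. Since time increases along each list,
$$R_i-U_i''(k)=\min\{R_i,\alpha_{i,i+k}\},\qquad L_j+V_j''(k)=\max\{L_j,\beta_{j-k,j}\}.$$
By (2), these expressions are nonincreasing in $i$ and $j$ respectively. This is the required admissibility.

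*Step 3: a kernel bound.* Let $\tilde x$ be obtained from $x''$ by Lemma 5.2. It is admissible for $(L,R)$. We claim that
$$\tilde u_m\le L_m-c_m.\tag{5}$$

Put $\ell_m=u_m+v_m=\beta_{m-1,m}-\alpha_{m,m+1}$. By (2), the intervals $K_{m-1,m}$ and $K_{m,m+1}$, when defined, lie below $\ell_m$. By (3), so does every $K_{ij}$ with $i\le m\le j$.

Call the intervals $[2h,2h+2]$, for $h=0,1,\dots$, *slots*. Label the $x''_{ij}$ strings of type $(i,j)$ by the slots contained in $K_{ij}$. By (3), the strings labelled by one slot form a chain, strictly increasing in both $i$ and $j$. Let $G$ be the sum of the links from each string to its predecessor in its chain.

This map sends basis vectors to distinct basis vectors or to zero. Suppose that it kills $e_m$ in a string of type $(i,j)$, so that $i\le m<j$. Then the predecessor is absent or has second index less than $m$. Hence this is the only killed vector of degree $m$ in that slot, and the slot labels no string with second index $m$. Moreover, the slot lies in $[0,\ell_m]$.

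There are $\ell_m/2$ slots in $[0,\ell_m]$. Exactly $v_m''$ of them label a string with second index $m$. Therefore
$$\tilde u_m\le\dim(H_m\cap\ker G)\le\ell_m/2-v''_m=L_m-c_m.$$

*Step 4: the second picture.* Put $\rho=L-\tilde u-c$, which is nonnegative by (5). Since $\tilde u-\tilde v=u''-v''$, we also have $R+\tilde v=c-\rho$. The intervals of $\tilde x$ therefore take donors from $L$ to $c+\rho$, and receivers from $R$ to $c-\rho$.

Whenever $\rho_m>0$, append an edge from donor $m$ to receiver $m$, with intervals $I=[c_m,c_m+\rho_m]$ and $J=[c_m-\rho_m,c_m]$. Condition (P2) persists because, by (2),
$$\tilde\beta_{m,m+1}\le\tilde\beta_{m-1,m}=c_m-\rho_m,\qquad \tilde\alpha_{m-1,m}\ge\tilde\alpha_{m,m+1}=c_m+\rho_m.$$
Every edge now goes from a donor $i$ to a receiver $j\ge i$, and their final values satisfy $c_i\ge c_j$. This gives (P3). Hence $L\oplus R\to_9c\oplus c$, which together with (4) proves the result. ♣

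## 6. THE DEPTH OF FAN'S MAJORIZATION

**Theorem 6.1. (Bounded depth)** *Any two Hermitian matrices $A,B$ of the same order satisfy*
$$\lambda(A)+\lambda(B)\ \to_{64}\ \lambda(A+B).$$

**Proof** Put $y=\lambda(A)+\lambda(B)$ and $c=\lambda(A+B)$. Adding the Horn triples $(\lambda(A),\lambda(B),c)$ and $(\lambda(B),\lambda(A),c)$ shows that $(y,y,2c)$ is a Horn triple. The pairs $(y,c)$ with this property form a rational polyhedral cone. By closedness, it suffices to treat its rational points.

After translation and scaling, Lemma 5.1 applies. After a further multiplication by two, Proposition 5.3 gives $y\oplus y\to_{18}c\oplus c$.

The vector $c$ is a pair average of $c\oplus c$. Eighteen applications of Lemma 4.3 give a pair average $p$ of $y\oplus y$ with $p\to_{54}c$. Its couples form a 2-regular multigraph on $\{1,\dots,n\}$, with loops allowed. Orienting the cycles shows that $p=\frac12(y+\pi y)$, up to order, for some permutation $\pi$. Proposition 4.2 gives $y\to_{10}p$. ♣

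Following [2], let $B_0$ be the space of compact self-adjoint operators on complex $\ell_2$. Write $\operatorname{dg}x$ for the diagonal operator with entries $x\in c_0$, and $\lambda(T)$ for a spectral sequence of $T\in B_0$. A round on $c_0$ may use infinitely many pairs. We write $x\approx x'$ if $x$ and $x'$ have the same nonzero entries, counted with multiplicity.

To add spectra, we align them. Let
$$\Lambda(T)=(\lambda_1^+,\lambda_1^-,\lambda_2^+,\lambda_2^-,\dots),$$
where $\lambda_k^+$ is the $k$th largest positive eigenvalue and $\lambda_k^-$ is the $k$th smallest negative one. Missing terms are zero. Then $\Lambda(T)\approx\lambda(T)$, and Weyl's inequality gives $\|\Lambda(S)-\Lambda(T)\|_\infty\le\|S-T\|$.

**Theorem 6.2. (Compact operators)** *For $A,B\in B_0$ there are $w^0,\dots,w^{64}\in c_0$, each obtained from its predecessor by one round, with*
$$w^0\approx\Lambda(A)+\Lambda(B),\qquad w^{64}\approx\lambda(A+B).$$

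**Proof** Choose self-adjoint operators of finite rank with $A_n\to A$ and $B_n\to B$ in norm. Apply Theorem 6.1 on a sufficiently large finite-dimensional subspace containing both ranges, and append zeros. This gives sequences $w^{n,0},\dots,w^{n,64}$ with the required properties for $A_n$ and $B_n$. Relabel the positions so that $\max_r|w_i^{n,r}|$ is nonincreasing in $i$.

For $\epsilon>0$, the number of entries of $w^{n,0}$ exceeding $\epsilon$ in absolute value is bounded independently of $n$. A round at most doubles that number. Hence the sequences $w^{n,r}$ are uniformly bounded and tend to zero uniformly. Along a subsequence, $w^{n,r}\to w^r$ in $c_0$ for every $r$.

Regard an unpaired position as its own partner. We may also assume that the partner of each position in each round is either eventually constant or tends to infinity. In the first case the transfer passes to the limit. In the second, its amount tends to zero, and we leave the position unpaired. Thus consecutive $w^r$ differ by a round.

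Finally, convergence in $c_0$ preserves the count of entries in any interval bounded away from zero whose endpoints are not entries of the limit. This identifies the nonzero entries of $w^0$ and $w^{64}$. ♣

## 7. CONVEX SPECTRAL FUNCTIONS

Call $\phi:c_0\to(-\infty,+\infty]$ *symmetric* if $\phi(x)=\phi(x')$ whenever $x\approx x'$. Functions on smaller spaces, such as $\ell_p$, are included by extending them by $+\infty$.

Symmetry is slightly stronger than the rearrangement invariance of [2], which permits dependence on the number of zeros. We make no claim about functions with such dependence. For lower semicontinuous functions on $\ell_p$ ($p<\infty$) or $c_0$ the two notions agree, since $x\approx x'$ makes each sequence a limit of rearrangements of the other.

Let $\mathcal D_2\subset B_0$ be the subspace of operators that are block diagonal for the coordinate pairs $\{2k-1,2k\}$. Our first result needs no convexity.

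**Theorem 7.1. (Pinching)** *Let $\phi$ be symmetric and $f=\phi\circ\lambda$. Then*
$$f(PTP+P^\perp TP^\perp)\le f(T)\tag{6}$$
*for all $T\in B_0$ and all orthogonal projections $P$ if and only if no round increases $\phi$. It suffices to check (6) for $T\in\mathcal D_2$ and $P=\operatorname{dg}(1,0,1,0,\dots)$.*

**Proof** With $S=P-P^\perp$, the operator on the left of (6) is $\frac12(T+STS)$. Since $\Lambda(T/2)+\Lambda(STS/2)=\Lambda(T)$, Theorem 6.2 proves (6) when no round increases $\phi$.

Conversely, let a round take $w$ to $w'$. Insert zeros if necessary, join unpaired positions by trivial transfers, and relabel so that the pairs are $\{2k-1,2k\}$. For each $k$, choose a real symmetric $2\times2$ matrix with eigenvalues $w_{2k-1},w_{2k}$ and diagonal $w'_{2k-1},w'_{2k}$. Their direct sum $T$ belongs to $\mathcal D_2$. For the specified $P$, inequality (6) reads $\phi(w')\le\phi(w)$. ♣

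**Theorem 7.2. (Convexity)** *Let $\phi:c_0\to(-\infty,+\infty]$ be symmetric and $f=\phi\circ\lambda$. The following are equivalent:*

(i) *$f$ is convex on $B_0$;*

(ii) *$f$ is convex on $\mathcal D_2$;*

(iii) *$\phi$ is convex, and no round increases $\phi$.*

**Proof** Clearly (i) implies (ii). Under (ii), the function $\phi=f\circ\operatorname{dg}$ is convex. Also, $T\in\mathcal D_2$ implies $STS\in\mathcal D_2$ for $S=\operatorname{dg}(1,-1,1,-1,\dots)$. Convexity then gives the special case of (6) in Theorem 7.1, and (iii) follows.

Under (iii), Theorem 6.2 gives, for $0<\theta<1$,
$$f(\theta A+(1-\theta)B)\le\phi\big(\theta\Lambda(A)+(1-\theta)\Lambda(B)\big)\le\theta f(A)+(1-\theta)f(B).$$
This is (i). ♣

## 8. EXAMPLES

The first example shows that Theorem 6.1 does not follow from majorization, and gives the correct order of depth for general pinchings.

**Example 8.1.** A round at most doubles the number of nonzero entries. A probability vector with $k$ positive entries is a convex combination of permutations of $(1,0,\dots,0)$, but reaching it requires at least $\log_2k$ rounds.

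Now pinch a Hermitian matrix to $k$ diagonal blocks. Labelling the blocks by binary words expresses this operation as $\lceil\log_2k\rceil$ successive two-block pinchings. By Theorem 6.1, the new spectrum is reached from the old in $64\lceil\log_2k\rceil$ rounds, whatever the block sizes. The $k\times k$ matrix with all entries $1/k$, pinched to its diagonal, shows that this is optimal up to the factor 64.

Next we show that Theorem 7.2 fails with $1\times1$ blocks.

**Example 8.2.** Let $y_k=2^{-k}$, and let $C\subset\ell_1$ be the convex hull of $\{x:x\approx y\}$. Its indicator function $\phi$ is convex. It is also symmetric, since each term in a convex combination of nonnegative sequences vanishes wherever the combination does.

Obtain $w$ from $y$ by one round, transferring the fraction $\theta_k=1/(k+2)$ of the gap between $y_{2k-1}$ and $y_{2k}$. Suppose that $w=\sum_{l=1}^Nt_lx^l$, where $x^l\approx y$, $t_l>0$ and $\sum_lt_l=1$. The first $2k$ entries of $w$ have the same sum as those of $y$, which is the largest possible. So each $x^l$ has $y_{2k-1},y_{2k}$, in some order, in positions $2k-1,2k$.

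Every $\theta_k$ is therefore a subset sum of $t_1,\dots,t_N$, which is impossible. Thus $w\notin C$, and $\phi\circ\lambda$ is not convex. In particular, semicontinuity cannot be removed from [2, Corollary 4.2] on any of the spaces considered there.

Finally, a single round is easy to test. Three known results, with quite different earlier proofs, reduce to that test.

**Example 8.3.** Let $\mathcal S\subset c_0$ be a solid linear subspace closed under $\approx$, and let $\phi$ be convex and symmetric on $\mathcal S$. A round has the form
$$w'_i=w_i+\theta_i\big((\sigma w)_i-w_i\big),$$
where $\sigma$ is an involution and $\theta_i=\theta_{\sigma(i)}\in[0,1]$.

Round each $\theta_i$ down to a multiple of $1/N$. The resulting sequence $w^{(N)}$ is an average of $N$ rearrangements of $w$, so $\phi(w^{(N)})\le\phi(w)$. Moreover, $w'=w^{(N)}+d_N/N$ with $|d_N|\le|\sigma w-w|$. Each of the following conditions now gives $\phi(w')\le\phi(w)$, and hence the convexity of $\phi\circ\lambda$.

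(a) *$\phi$ is lower semicontinuous on $\ell_p$ or $c_0$.* Let $N\to\infty$. This recovers the convexity assertion of [2].

(b) *$\phi$ is bounded above on order intervals.* Write
$$w'=\Big(1-\frac1N\Big)w^{(N)}+\frac1N\big(w^{(N)}+d_N\big).$$
The last bracket stays in one order interval, so we can again let $N\to\infty$. This covers every symmetric lattice norm, giving the self-adjoint triangle inequality of [8].

(c) *$\phi$ is linear, with no continuity assumed.* The sequence $d=w'-w$ satisfies $\sigma d=-d$, so $\phi(d)=0$. Applying Theorem 7.2 to $\phi$ and $-\phi$ shows that $\phi\circ\lambda$ is additive. This is the construction of traces from symmetric functionals [4].

## REFERENCES

[1] J.M. Borwein, A.S. Lewis and Q.J. Zhu, Convex spectral functions of compact operators, part II: lower semicontinuity and rearrangement invariance, in *Optimization and Related Topics*, Kluwer, 2001, 179–196.

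[2] J.M. Borwein, J. Read, A.S. Lewis and Q.J. Zhu, Convex spectral functions of compact operators, *J. Nonlinear Convex Anal.* **1** (2000) 17–35.

[3] C. Davis, All convex invariant functions of Hermitian matrices, *Arch. Math.* **8** (1957) 276–278.

[4] K. Dykema, T. Figiel, G. Weiss and M. Wodzicki, Commutator structure of operator ideals, *Adv. Math.* **185** (2004) 1–79.

[5] K. Fan, On a theorem of Weyl concerning eigenvalues of linear transformations I, *Proc. Nat. Acad. Sci. USA* **35** (1949) 652–655.

[6] W. Fulton, Eigenvalues, invariant factors, highest weights, and Schubert calculus, *Bull. Amer. Math. Soc.* **37** (2000) 209–249.

[7] G.H. Hardy, J.E. Littlewood and G. Pólya, *Inequalities*, Cambridge University Press, 1952.

[8] N.J. Kalton and F.A. Sukochev, Symmetric norms and spaces of operators, *J. Reine Angew. Math.* **621** (2008) 81–121.

[9] J. Kamnitzer and P. Tingley, A definition of the crystal commutor using Kashiwara's involution, *J. Algebraic Combin.* **29** (2009) 261–268.

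[10] A.A. Klyachko, Stable bundles, representation theory and Hermitian operators, *Selecta Math.* **4** (1998) 419–445.

[11] A. Knutson and T. Tao, The honeycomb model of $GL_n(\mathbf C)$ tensor products I: proof of the saturation conjecture, *J. Amer. Math. Soc.* **12** (1999) 1055–1090.

[12] G. Lusztig, Quivers, perverse sheaves, and quantized enveloping algebras, *J. Amer. Math. Soc.* **4** (1991) 365–421.

[13] C. Mœglin and J.-L. Waldspurger, Sur l'involution de Zelevinski, *J. Reine Angew. Math.* **372** (1986) 136–177.

[14] A.V. Zelevinsky, A generalization of the Littlewood–Richardson rule and the Robinson–Schensted–Knuth correspondence, *J. Algebra* **69** (1981) 82–94.
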